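\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Ec{\mathcal{E}_{\rm cvx}}
\def\En{\mathcal{E}_{\rm ncvx}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{What a Gradient Denoiser Is Worth:\\ Minimax Rates for Denoised DP-SGD in Convex and Nonconvex ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing and related methods try to improve differentially private stochastic gradient descent (DP-SGD) by denoising its noisy gradients. We determine how much any such method can gain. Suppose that the gradients of the training loss lie in a symmetric convex set $K$, such as a class of smooth or nearly sparse signals. Let $R_K(s)$ be the minimax risk of denoising one element of $K$ at Gaussian noise level $s$, and let $\kappa$ be the noise level of one gradient released with the whole privacy budget. For $L$-smooth nonconvex objectives with initial gap $\Delta$ and a known regularizer, the best possible squared gradient norm is of order
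$\inf_{N}\{L\Delta/N+R_K(\kappa\sqrt N)\}$.
This holds up to logarithmic factors for every $K$ whose effective dimension exceeds a squared logarithm, and up to universal constants under a mild width condition. The lower bound allows arbitrary memory, computation and query points. For convex objectives with a minimizer within distance $D$, the best optimality gap is of order $D\sqrt{R_K(\kappa)}$ for every $K$. Thus convex training costs one denoising problem, while nonconvex training costs a new one at each step. As a consequence, Laplacian smoothing is minimax optimal for smooth gradients, with dimension-free rates $\kappa^{2/3}$ and $\kappa^{4/5}$.
\end{abstract}

\section{Introduction}
DP-SGD \cite{BST14,Abadi16} protects the training data by adding white Gaussian noise to each gradient. Any post-processing of the noisy gradients keeps the privacy guarantee, so it is natural to treat them as noisy signals and to denoise them. Wang, Gu, Boedihardjo, Barekat and Osher \cite{WGBBO} did this with the Laplacian smoothing operator $A_\sigma^{-1}$ of \cite{Osher18}. Their algorithm, DP-LSSGD, trains more accurate private models in experiments.

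Their analysis leaves the size of the gain open. The bounds keep the factor $\sqrt d$ of DP-SGD, where $d$ is the number of parameters. For nonconvex losses the improvement is measured in the norm induced by $A_\sigma^{-1}$, and in the $\ell_2$-norm the bound is worse than that of DP-SGD. Moreover, an optimizer sees a whole sequence of related gradients at points of its own choice. A method that combines them might do far better than one that denoises each gradient separately. This leads to our question:

\emph{If the gradients have structure, what is the best utility that any processing of the noisy gradients can reach, and when does Laplacian smoothing reach it?}

We show that the answer is determined by the classical minimax risk of denoising a single signal.

\subsection{Our Contributions}
We assume only that the gradient of the \emph{average} loss lies in a symmetric convex set $K$. The per-example gradients need no structure.
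\begin{itemize}
\item Our main result, Theorem~\ref{thm:ncvx}, gives the minimax squared gradient norm for nonconvex losses. The lower bound shows that gradient descent with a memoryless minimax denoiser is optimal. Its proof embeds many independent denoising problems in one smooth function, with all gradients in $K$, so that each problem has to be solved.
\item For convex losses, the minimax optimality gap is proportional to the root minimax risk of a single denoising problem (Theorem~\ref{thm:cvx}). Here the lower bound holds for all algorithms with concentrated DP.
\item DP-LSSGD is minimax optimal for smooth gradients in both settings, with the gradient measured in the $\ell_2$-norm (Proposition~\ref{prop:LS}). For nonconvex losses, a thresholding rule with the same cost per iteration adapts to unknown smoothness at no extra privacy cost (Theorem~\ref{thm:adapt}).
\end{itemize}
Table~\ref{tab:main} compares the guarantees. There $\kappa\asymp G\sqrt{\log(1/\delta)}/(n\epsilon)$ for $n$ examples with $G$-Lipschitz losses, and $\beta<1$ is the constant of \cite{WGBBO}.

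\begin{table}[!ht]
\centering\small
\caption{Utility under $(\epsilon,\delta)$-DP. The first three rows show only the dependence on $\kappa$, $d$ and $\beta$. The last row holds under the conditions of Theorem~\ref{thm:ncvx}.}\label{tab:main}
\begin{tabular}{lllll}
\toprule
Algorithm & Assumption & Utility & Measurement & Reference\\
\midrule
DP-SGD & convex & $\tilde O(\kappa\sqrt d)$ & optimality gap & \cite{BST14}\\
DP-SGD & nonconvex & $\tilde O(\kappa\sqrt d)$ & $\|\nabla F\|^2$ & \cite{Zhang17}\\
DP-LSSGD & nonconvex & $\tilde O(\kappa\sqrt{\beta d})$ & $\|\nabla F\|^2_{A_\sigma^{-1}}$ & \cite{WGBBO}\\
best denoiser & convex, class $K$ & $\Theta\big(D\sqrt{R_K(\kappa)}\big)$ & optimality gap & Theorem~\ref{thm:cvx}\\
best denoiser & nonconvex, class $K$ & $\Theta\big(\inf_N\{\frac{L\Delta}{N}+R_K(\kappa\sqrt N)\}\big)$ & $\|\nabla F\|^2$ & Theorem~\ref{thm:ncvx}\\
\bottomrule
\end{tabular}
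\end{table}

\subsection{Related Work}
Balle and Wang \cite{BW18} applied James--Stein shrinkage and thresholding to one output of the Gaussian mechanism. The gradients of DP-SGD have been filtered across coordinates \cite{WGBBO} and across time \cite{Doppler}. Other ways to reduce the dependence on $d$ use the Gaussian width of the constraint set \cite{TTZ14}, a gradient subspace learned from public data \cite{ZWB21}, or sparse per-example gradients \cite{GGKKM24}. Variance reduction improves the nonconvex rate by adding noise to gradient \emph{differences} \cite{Arora23}. That changes the mechanism, so it lies outside our model.

The minimax denoising risk over a convex set is governed by local metric entropy. This goes back to Le Cam and Birg\'e \cite{Birge83}; see Neykov \cite{Neykov23} for general convex sets. Lemma~\ref{lem:entropy} is a form of this known result. Our upper bounds use standard tools: descent with inexact gradients \cite{AS20}, exponential weights \cite{CBL06} and thresholding \cite{DJ94a}.

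The standard lower bounds for finding stationary points use chains with one new dimension per step \cite{CDHS20,ACDFSW23}. In \cite{ACDFSW23} the noise is designed together with the function and is not Gaussian. Drori and Shamir \cite{DS20} prove lower bounds for SGD itself. For exact oracles, see \cite{Vavasis93,BM20,FixedDim} in low dimension and \cite{Kornowski26} for Lipschitz functions. These works do not confine the gradients to a prescribed set $K$. Such a set may offer far fewer usable dimensions than there are steps, so our construction reuses the same dimensions by means of a binary counter. Recursive doubling of a descent path goes back to Klee and Minty \cite{KM72}. Charging each hidden vector its full information content also appears in the convex lower bounds of Menart and Nikolov \cite{MN25}. Our building block is a Fenchel--Young loss \cite{BMN20}.

\subsection{Notation}
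We write $\|\cdot\|$ for the $\ell_2$-norm, $B$ for its unit ball, and $\|x\|_A^2=\la x,Ax\ra$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. The Bernstein width $b_j(K)$ is the largest radius of a centered $j$-dimensional Euclidean ball contained in $K$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Logarithms are natural.

\subsection{Organization}
Section~\ref{sec:setup} defines the model and the algorithm. Section~\ref{sec:theory} states the privacy and utility results, and Section~\ref{sec:examples} applies them to particular gradient classes. Section~\ref{sec:concl} concludes.

\section{Problem Setup and Algorithm}\label{sec:setup}
\subsection{Denoised DP-SGD}
We consider the empirical risk minimization (ERM) problem
\[
\min_{w\in\RR^d}F(w):=f(w)+\Omega(w),\qquad f=\frac1n\sum_{i=1}^nf_i .
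\]
The loss $f_i$ of the $i$-th example is differentiable and $G$-Lipschitz. The regularizer $\Omega$ is convex, differentiable and known to the algorithm. Throughout, $K\subset GB$ is a compact convex set with $K=-K$ and $K\ne\{0\}$, and we assume
\begin{equation}\label{eq:K}
\nabla f(w)\in K\qquad\text{for all }w\in\RR^d .
\end{equation}
This assumption is used for utility only.

\begin{definition}\label{def:alg}
A \emph{denoised DP-SGD algorithm at noise level $\kappa$} fixes any number $T$ of queries and sets $\nu=\kappa\sqrt T$. For $k=0,\dots,T-1$ it chooses a point $w^k$ and a batch $\mathcal B_k\subset[n]$, and observes
\[
\tilde g^k=\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}\nabla f_i(w^k)+z^k,\qquad z^k\sim\mathcal N(0,\nu^2I)\text{ independent}.
\]
Its choices and its output $\hat w$ are arbitrary randomized functions of the earlier observations.
\end{definition}

The definition covers DP-SGD, momentum, Adam, and all filters across coordinates or time. It also covers DP-LSSGD, which is the iteration
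\begin{equation}\label{eq:LS}
w^{k+1}=w^k-\eta A_\sigma^{-1}\tilde g^k,\qquad A_\sigma=I+\sigma D_+^\top D_+,
\end{equation}
where $D_+$ is the periodic forward difference matrix. We study two minimax utilities, with the infimum taken over Definition~\ref{def:alg}.
\begin{itemize}
\item $\Ec(K)=\inf\sup\EE[F(\hat w)-\min F]$. Here $\Omega=0$, and the supremum is over datasets with convex losses for which \eqref{eq:K} holds and $F$ has a minimizer of norm at most $D$.
\item $\En(K)=\sup_\Omega\inf\sup\EE\|\nabla F(\hat w)\|^2$. The inner supremum is over datasets for which \eqref{eq:K} holds, $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\end{itemize}

\subsection{The Plug-in Algorithm}
The minimax denoising risk of $K$ is
\[
R_K(s)=\inf_{\mathcal D}\sup_{g\in K}\EE\|\mathcal D(g+s\xi)-g\|^2,\qquad \xi\sim\mathcal N(0,I),
\]
where the infimum is over measurable maps $\mathcal D:\RR^d\to\RR^d$. Algorithm~\ref{alg:plug} inserts such a map into gradient descent.

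\begin{algorithm}[!ht]
\caption{Plug-in denoised gradient descent}\label{alg:plug}
\begin{algorithmic}
\State \textbf{Input:} noise level $\kappa$, number of steps $N$, denoiser $\mathcal D$. Set $w^0=0$.
\For{$k=0,\dots,N-1$}
\State $w^{k+1}=w^k-\frac1L\big(\mathcal D(\nabla f(w^k)+z^k)+\nabla\Omega(w^k)\big)$, where $z^k\sim\mathcal N(0,\kappa^2N I)$.
\EndFor
\State \Return a uniformly random one of $w^0,\dots,w^{N-1}$.
\end{algorithmic}
\end{algorithm}

\section{Main Theory}\label{sec:theory}
All proofs are in the appendix. The upper bounds use full batches, and the lower bounds hold for every choice of batches. We first record the standard relation between $\kappa$ and privacy. An algorithm is $\rho$-zCDP \cite{BS16} if replacing one example changes its output law by at most $\alpha\rho$ in R\'enyi divergence of every order $\alpha>1$.

\begin{proposition}[Privacy guarantee]\label{prop:priv}
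With full batches, every algorithm in Definition~\ref{def:alg} is $\rho$-zCDP for $\rho=2G^2/(n\kappa)^2$. It is $(\epsilon,\delta)$-DP if $\epsilon\le\log(1/\delta)$ and $\kappa\ge G\sqrt{18\log(1/\delta)}/(n\epsilon)$.
\end{proposition}

The mini-batch calibration in \cite[Theorem 1]{WGBBO} gives a value of $\nu/\sqrt T$ of the same order.

\begin{theorem}[Minimax utility for convex optimization]\label{thm:cvx}
For all $K$, $\kappa$ and $D$,
\[
\Ec(K)\asymp D\sqrt{R_K(\kappa)} .
\]
If $\rho=2G^2/(n\kappa)^2\le1/4$, the lower bound also holds for every $\rho$-zCDP algorithm.
\end{theorem}

For nonconvex ERM, define
\[
\Phi=\inf_{N\in\{1,2,\dots\}}\Big\{\frac{L\Delta}{N}+R_K(\kappa\sqrt N)\Big\},\qquad
m_*=\frac{\Phi^2}{\kappa^2L\Delta},\qquad \Lambda=\log\Big(e+\frac{\Phi}{\kappa^2}\Big).
\]
The number $m_*$ is an effective dimension. It is the ratio of $\Phi$ to the noise variance per coordinate when $N=L\Delta/\Phi$.

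\begin{theorem}[Minimax utility for nonconvex optimization]\label{thm:ncvx}
Algorithm~\ref{alg:plug} gives $\En(K)\le2\Phi$. Conversely, there are universal constants $c,C_2,C_3$ such that, if $\Phi\le L\Delta$ and $m_*\ge C_3\Lambda^2$, then with $j_*=\lceil C_2\Lambda^2\rceil$,
\[
\En(K)\ge c\min\Big\{\Phi,\ \frac{b_{j_*}(K)^2}{\Lambda^5}\Big\}
\qquad\text{and}\qquad
\En(K)\ge\frac{c\,\Phi}{\Lambda^7}.
\]
In particular, $\En(K)\asymp\Phi$ if $K$ contains a $j_*$-dimensional ball of radius $\Lambda^{5/2}\sqrt\Phi$. The lower bounds hold even if each $f_i$ has an $L$-Lipschitz gradient.
\end{theorem}

\begin{remark}
No factor in Theorem~\ref{thm:ncvx} depends on $d$. The ball condition only asks for a polylogarithmic number of directions in which the gradient may exceed the target accuracy by a polylogarithmic factor. It holds in all the examples of Section~\ref{sec:examples}.
\end{remark}

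\begin{remark}
In Theorem~\ref{thm:cvx} the denoising risk is evaluated at $\kappa$, however many gradients are used. In Theorem~\ref{thm:ncvx} it is evaluated at $\kappa\sqrt N$. So for nonconvex losses, under the ball condition, combining information across iterations improves the worst case by at most a constant factor.
\end{remark}

A minimax denoiser depends on $K$ and may be expensive. The following rule does not need $K$. Let $\Omega=0$ and use coordinates in a fixed orthonormal basis. Let $T\ge2$ be a power of two, let $\zeta\in(0,1)$, and put $\lambda^2=2\log(2dT^2/\zeta)$. Starting from $w=0$, query the current point repeatedly. After $j=1,2,4,\dots,T/2$ queries there, do the following.
\begin{enumerate}
\item Average the $j$ answers. Set to zero every coordinate of size at most $2\lambda\nu/\sqrt j$, and call the result $\hat g$.
\item If $\|\hat g\|^2>16L\Delta j/T$, move to $w-\hat g/(2L)$ and restart the count.
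\end{enumerate}
Output the current point if the test at $j=T/2$ causes no move, or if all $T$ queries are used. In the real Fourier basis, the extra cost is $O(d\log d)$ time per query and $O(d)$ memory.

\begin{theorem}[Adaptation]\label{thm:adapt}
Let $\nabla F$ be $L$-Lipschitz and $F(0)-\inf F\le\Delta$. With probability at least $1-\zeta$, the gradient $g=\nabla F(\hat w)$ at the output of this rule satisfies
\[
\|g\|^2\le\min_{N\in\{2,4,\dots,T\}}\Big\{\frac{36L\Delta}{N}+9\lambda^2\sum_{i=1}^d\min(g_i^2,\kappa^2N)\Big\}.
\]
The right side is at most $C\lambda^2\Phi+36L\Delta/T$ for every $K$ that satisfies \eqref{eq:K} and is invariant under sign changes of the coordinates.
\end{theorem}

\section{Examples}\label{sec:examples}
In this section $G=L=\Delta=D=1$, and $\kappa$ is below a small universal constant.

\subsection{Smooth Gradients and Laplacian Smoothing}
Laplacian smoothing is motivated in \cite{WGBBO} by viewing the gradient as a sampled smooth signal. The corresponding class is the discrete Sobolev ball
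\[
K_{\rm Sob}=\{g\in\RR^d:\ \|g\|^2+d^2\|D_+g\|^2\le1\}.
\]

\begin{proposition}\label{prop:LS}
If $d\ge\kappa^{-2/3}$, then $\Ec(K_{\rm Sob})\asymp\kappa^{2/3}$ and $\En(K_{\rm Sob})\asymp\kappa^{4/5}$. The second rate is the same when $\Omega$ is fixed to be $0$. For $\Omega=0$, DP-LSSGD attains the two rates with $\sigma=d^2\kappa^{4/3}$ and $\sigma=d^2\kappa^{4/5}$, respectively.
\end{proposition}

Thus Laplacian smoothing removes the dimension from the bound on $\|\nabla F\|^2$, and no other denoiser has a better rate on this class. These choices of $\sigma$ grow with $d$.

\subsection{Unstructured and Sparse Gradients}
Table~\ref{tab:ex} adds two classes whose denoising risks are known \cite{DJ94b}. The Euclidean ball has $b_j=1$ and the $\ell_1$-ball has $b_j\ge j^{-1/2}$, so Theorem~\ref{thm:ncvx} is sharp up to constants in the stated ranges.

\begin{table}[!ht]
\centering\small
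\caption{Minimax rates. The second column is valid at the noise levels that determine the rates.}\label{tab:ex}
\begin{tabular}{lllll}
\toprule
$K$ & $R_K(s)$ & $\Ec$ & $\En$ & Range\\
\midrule
$\ell_2$-ball & $ds^2$ & $\kappa\sqrt d$ & $\kappa\sqrt d$ & $C\log^2(1/\kappa)\le d\le1/\kappa$\\
$K_{\rm Sob}$ & $s^{4/3}$ & $\kappa^{2/3}$ & $\kappa^{4/5}$ & $d\ge\kappa^{-2/3}$\\
$\ell_1$-ball & $s\sqrt{\log d}$ & $(\kappa^2\log d)^{1/4}$ & $(\kappa^2\log d)^{1/3}$ & $\kappa^{-2}\le d\le e^{1/\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
The utility that denoising can add to DP-SGD is determined by the minimax risk of denoising one gradient. For smooth gradients, Laplacian smoothing already achieves the optimal rate.

The nonconvex lower bound has three limits. It concerns algorithms that see the data only through noisy gradients. It does not cover effective dimensions below $C_3\Lambda^2$, and without the ball condition it loses logarithmic factors. Finally, for general $K$ the hard objective includes a known convex regularizer. We removed the regularizer for the Sobolev class, but we do not know whether this is possible for every $K$.

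\appendix
\section{Proof of the Main Theorems}
\subsection{Privacy Guarantee}
\begin{proof}[Proof of Proposition~\ref{prop:priv}]
Each query has sensitivity $2G/n$, so it is $2G^2/(n\nu)^2$-zCDP. Adaptive composition gives $\rho$-zCDP, which implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP \cite{BS16}. The condition on $\kappa$ gives $\rho\le\epsilon^2/(9\log(1/\delta))$, which suffices.
\end{proof}

\subsection{Local Entropy and a Convex Building Block}
Let $m(t)$ be the logarithm of the largest size of a $(t/4)$-separated subset of $K\cap tB$. Scaling such a set toward $0$ shows that $m$ is nonincreasing.

We use two standard information bounds. First, suppose that $u$ is uniform on a set of size $e^m$ and can be recovered from $Z$ with probability at least $15/16$. Then Fano's inequality gives
\begin{equation}\label{eq:fano}
I(u;Z)\ge m/2 ,
\end{equation}
because either $m=0$, or $m\ge\log2$ and $I(u;Z)\ge\frac{15}{16}m-0.24$. Second, suppose that an adaptive algorithm observes $\nabla f$ or $\nabla\bar f$ with noise $\mathcal N(0,\nu^2I)$. By the chain rule, the KL divergence between the two transcripts is
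\begin{equation}\label{eq:KL}
\frac1{2\nu^2}\,\EE_f\sum_k\|\nabla f(w^k)-\nabla\bar f(w^k)\|^2 .
\end{equation}
The sum is over the answered queries, and the identity remains valid when the run is stopped at a bounded stopping time.

\begin{lemma}[cf.\ \cite{Birge83,Neykov23}]\label{lem:entropy}
There is a universal $C_0\ge1$ such that for all $s,t>0$:
(a) if $m(t)\le t^2/s^2$, then $R_K(s)\le C_0t^2$;
(b) if $t=33\sqrt{R_K(s)}$, then $m(t)\le t^2/s^2$.
\end{lemma}
\begin{proof}
(a) If $m(t)=0$, then $K\subset tB$ and we take $\mathcal D=0$. So let $m=m(t)\ge\log2$. For $x\in K$ and $r\ge2t$ we have $K\cap(x+rB)\subset x+2(K\cap\frac r2B)$. This set is covered by $e^m$ balls of radius $r/4$. Hence $K\cap(x+rB)$ is covered by $e^m$ balls of radius $r/2$ centered in $K$. By iteration, $K\cap(x+2^jtB)$ is covered by $e^{jm}$ balls of radius $t$.

Let $\mathcal D$ return the nearest point of a maximal $2t$-separated subset of $K$. Fix $g\in K$. Some net point is at distance $r_0\le2t$ from $g$, and at most $e^{jm}$ net points are within $2^jt$ of $g$. A net point at distance $r\ge4t$ is preferred to the first one only if a standard Gaussian exceeds $(r-r_0)/(2s)$. This has probability at most $e^{-r^2/(32s^2)}$. The risk is therefore at most
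\[
4^5t^2+\sum_{j\ge6}4^jt^2\exp\big(-(4^{j-1}/32-j)m\big)\le C_0t^2 .
\]

(b) Some denoiser has risk at most $t^2/1024$, so its error exceeds $t/8$ with probability at most $1/16$. It therefore recovers a uniform element of a $(t/4)$-separated subset of $K\cap tB$ with probability at least $15/16$. The mutual information is at most $t^2/(2s^2)$. Apply \eqref{eq:fano}.
\end{proof}

Let $S\subset B$ be compact, convex and symmetric, and let $\Pi$ be the Euclidean projection onto $S$. For $u\in S$ define
\[
a_u(y)=\tfrac12\|y-u\|^2-\tfrac12\|y-\Pi y\|^2 .
\]
Put $\alpha=1/2048$. We say that $y$ \emph{matches} $u$ if $a_u(y)\le4\alpha$.

\begin{lemma}\label{lem:block}
The function $a_u$ is convex and nonnegative, and $a_u(u)=0$. Its gradient $\nabla a_u(y)=\Pi y-u$ is $1$-Lipschitz and lies in $2S$. Each $y$ matches at most one element of any $\frac18$-separated subset of $S$.
\end{lemma}
\begin{proof}
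We have $a_u(y)=\max_{x\in S}(\la x,y\ra-\frac12\|x\|^2)-\la u,y\ra+\frac12\|u\|^2$, and the unique maximizer is $\Pi y$. This gives convexity and the gradient. The inequality $\|y-u\|^2\ge\|y-\Pi y\|^2+\|\Pi y-u\|^2$ gives $a_u(y)\ge\frac12\|\Pi y-u\|^2$. So a match implies $\|\Pi y-u\|\le1/16$.
\end{proof}

\subsection{Utility Guarantee -- Convex Optimization}
\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
\emph{Upper bound.} Let $t=33\sqrt{R_K(\kappa)}$ and $m=m(t)$, so $\kappa\sqrt m\le t$ by Lemma~\ref{lem:entropy}(b). Let $U$ be a largest $\frac14$-separated subset of $t^{-1}K\cap B$, and put $x_u=-2Du$. Let $w^*$ be a minimizer with $\|w^*\|\le D$. Then
\begin{equation}\label{eq:net}
\min_{u\in U}\la g,x_u-w^*\ra\le3Dt\qquad\text{for all }g\in K .
\end{equation}
This is clear if $\|g\|\le t$. Otherwise $g/\|g\|\in t^{-1}K\cap B$ is within $1/4$ of some $u\in U$, and then $\la g,x_u\ra\le-\frac32D\|g\|\le\la g,w^*\ra$.

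Take $T\ge G^2/\kappa^2$, so that $\nu\ge G$. Let $\pi_k(u)\propto\exp(-\eta\sum_{j<k}\la\tilde g^j,x_u\ra)$. Query $w^k=\sum_u\pi_k(u)x_u$, and write $g^k=\nabla F(w^k)$. Jensen's inequality in $z^k$ and Hoeffding's lemma in $u$ give
\[
\EE\log\sum_u\pi_k(u)e^{\eta\la\tilde g^k,w^k-x_u\ra}\le8\eta^2D^2\nu^2+2\eta^2D^2G^2\le16\eta^2D^2\nu^2 .
\]
The logarithms telescope to $\log\big(e^{-m}\sum_u\exp(\eta\sum_k\la\tilde g^k,w^k-x_u\ra)\big)$. With the best $\eta$ we obtain
\[
\EE\max_u\frac1T\sum_k\la\tilde g^k,w^k-x_u\ra\le8D\kappa\sqrt m .
\]
(If $m=0$, the left side is zero.) Also $\EE\la z^k,w^k\ra=0$ and $\EE\max_u\la\frac1T\sum_kz^k,x_u\ra\le2D\kappa\sqrt{2m}$. So replacing $\tilde g^k$ by $g^k$ raises the bound to at most $11D\kappa\sqrt m$. Apply \eqref{eq:net} to $\frac1T\sum_kg^k\in K$. By convexity, the average $\hat w$ of the queries satisfies
\[
\EE F(\hat w)-F(w^*)\le\EE\frac1T\sum_k\la g^k,w^k-w^*\ra\le11D\kappa\sqrt m+3Dt\le14Dt .
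\]

\emph{Lower bound.} Now let $t^2=R_K(\kappa)/(32C_0)$, so $t\le G$. Lemma~\ref{lem:entropy}(a) gives
\begin{equation}\label{eq:big}
m(t)\ge m(4t)>16t^2/\kappa^2 .
\end{equation}
Take $S=t^{-1}K\cap B$, and let $u$ be uniform on a largest $\frac14$-separated subset of $S$. Put $F_u(w)=\frac{tD}2a_u(w/D)$. This function is convex and has minimum $0$ at $Du$. Its gradients lie in $K\cap tB$. Suppose that the expected optimality gap is at most $2^{-14}tD$. Then $\hat w/D$ matches $u$ with probability at least $15/16$, so $I(u;\hat w)\ge m(t)/2$.

For an algorithm in Definition~\ref{def:alg}, take all $f_i=F_u$. Comparing with $F_0$ in \eqref{eq:KL} gives $I(u;\hat w)\le t^2/(8\kappa^2)$. This contradicts \eqref{eq:big}.

For a $\rho$-zCDP algorithm, give $j=\lceil nt/G\rceil$ examples the loss $(n/j)F_u$ and give the others the loss $0$. Group privacy \cite{BS16}, relative to the all-zero dataset, gives $I(u;\hat w)\le j^2\rho$. If $j\ge2$, this is at most $8t^2/\kappa^2$, contradicting \eqref{eq:big}. If $j=1$, then $m(t)\le2\rho<\log2$. So $m(t)=0$, again contradicting \eqref{eq:big}.
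\end{proof}

\subsection{Utility Guarantee -- Nonconvex Optimization}
The lower bound rests on the following proposition.

\begin{proposition}\label{prop:hard}
There is a universal $C_1$ with the following property. Let $t>0$, let $H\ge1$ be an integer, let $1\le m\le m(t)$, and put $\ell=\lceil C_1(H+\log m)\rceil$. Suppose that
\begin{equation}\label{eq:cond}
m\ge C_1H\ell,\qquad b_{2H\ell}(K)\ge tH^{5/2},\qquad 2^{H+2}t^2\le L\Delta,\qquad \frac{t^2}{\kappa^2}\le\frac{2^Hm}{C_1}.
\end{equation}
Then $\En(K)\ge t^2/C_1$. If $tB\subset K$, the same bound holds with $\Omega=0$.
\end{proposition}

The hard function is indexed by a tree. Each of its $2^H$ leaves hides a vector that carries about $m$ nats, and each inner node hides a short password. The gradient reveals a password only at points that match the secrets of all its children. A point with small gradient must match the top passwords. An algorithm must therefore learn every leaf, although all leaves act on the same coordinates.

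\subsubsection*{The construction}
\emph{Coordinates.} Let $X$ be a subspace of dimension $2H\ell$ with $tH^{5/2}(B\cap X)\subset K$. Write $w\in\RR^d$ as a collection of orthogonal \emph{registers}: $y_0\in X^\perp$, and $y_{h,1},y_{h,2}\in\RR^\ell$ for $1\le h\le H$. Put
\[
S_0=\{y\in X^\perp:\ \|y\|\le1,\ ty\in2K\}.
\]
Take a $(t/4)$-separated subset of $K\cap tB$ of size at least $e^m$. The ball $tB\cap X$ is covered by $33^{2H\ell}$ balls of radius $t/16$. So at least $e^m33^{-2H\ell}\ge e^{m/2}$ of the points have projections onto $X$ within $t/8$ of each other. Their projections onto $X^\perp$ are $(t/8)$-separated. They lie in $2K$, because $tB\cap X\subset K$. Dividing by $t$ gives a $\frac18$-separated set $U_0\subset S_0$ with $|U_0|\ge e^{m/2}$. By a volume argument, we can also fix a $\frac18$-separated set $U_1$ of $2^\ell$ points in the unit ball $S_1$ of $\RR^\ell$.

\emph{Tree.} The root has height $H+1$. Each node $v$ of height at least $2$ has a first child $v'$ and a second child $v''$. Each node of height $1$ has a single child $v'$, which is a leaf. There are $2^H$ leaves.

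Each non-root node $v$ has a register $y_v$ and a secret $u_v$. A leaf uses $y_0$, and its secret is uniform on $U_0$. A node of height $1\le h\le H$ uses $y_{h,1}$ if it is a first child and $y_{h,2}$ otherwise, and its secret is uniform on $U_1$. All secrets are independent. Define
\[
p_h=\frac{2^h}{(h+1)^2},\qquad V_0=0,\qquad V_{h+1}=2(V_h+p_h).
\]
Then $V_h=2^h\sum_{j<h}(j+1)^{-2}\le2^{h+1}$.

\emph{Cutoffs.} Fix nonincreasing smooth functions $\chi,\psi:[0,\infty)\to[0,1]$ such that
\[
\chi=1\text{ on }[0,\alpha],\quad \chi=0\text{ on }[2\alpha,\infty),\qquad
\psi'\le-\tfrac1{16}\text{ on }[0,8],\quad \psi=0\text{ on }[16,\infty).
\]
For a non-root node $v$ of height $h$, let $a_v=a_{u_v}(y_v/p_h)$. Here we use $S=S_0$ for leaves and $S=S_1$ for the other nodes. We say that $w$ \emph{matches} $v$ if $a_v\le4\alpha$. The cutoffs of $v$ are
\[
\chi_v=\chi(a_v),\qquad \bar\chi_v=\chi(a_v/2),\qquad \psi_v=\psi(a_v).
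\]

\emph{Objective.} Let $E_v$ be the product of $\chi_x$ over the children $x$ of $v$, with $E_v=1$ for a leaf. For $v$ of height $h$ define
\begin{align}
Q_v&=\bar\chi_v+(1-\bar\chi_v)E_v,\notag\\
W_v&=\chi_vV_h+(1-\chi_v)\Gamma_v+p_h\psi_vQ_v,\label{eq:W}\\
\Gamma_v&=W_{v'}+\chi_{v'}W_{v''}.\label{eq:Gamma}
\end{align}
Terms for missing children are omitted, so $\Gamma_v=0$ for a leaf. For the root only $\Gamma$ is defined. By induction, $0\le\Gamma_v\le V_h$ and $0\le W_v\le V_h+p_h$.

One can read $W_v$ as a reward. Once the children of $v$ are in place, the last term of \eqref{eq:W} pulls $y_v$ toward $p_hu_v$. When $y_v$ arrives, the reward of the subtree is replaced by the constant $V_h$. This frees the lower registers for the next subtree.

Let $\omega(y)=\frac12(\|y\|-1)_+^2$ for $\|y\|\le2$, and $\omega(y)=\|y\|-\frac32$ otherwise. This function is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz. The unscaled objective is
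\[
F^\circ=f^\circ+\Omega^\circ,\qquad f^\circ=-\Gamma_{\rm root},\qquad
\Omega^\circ=\omega(y_0)+\sum_{h=1}^H\sum_{i=1}^2p_h\,\omega(y_{h,i}/p_h).
\]
The regularizer does not depend on the secrets, and $F^\circ(0)-\inf F^\circ\le V_{H+1}\le2^{H+2}$.

\begin{lemma}[Regularity]\label{lem:reg}
For all values of the secrets, the following hold everywhere.
\begin{enumerate}
\item[(a)] $\nabla_{y_0}f^\circ\in CS_0$ and $\|\nabla_{y_{h,i}}f^\circ\|\le Ch^2$. Hence $\|\nabla f^\circ\|\le CH^{5/2}$. These bounds remain true if the three cutoffs of one node are replaced by $0$.
\item[(b)] $\nabla f^\circ$ and $\nabla F^\circ$ are $C$-Lipschitz.
\item[(c)] If $\bar f$ is obtained from $f^\circ$ by changing any number of leaf secrets, then $\|\nabla f^\circ-\nabla\bar f\|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
All the functions have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. By Lemma~\ref{lem:block}, a cutoff at height $h$ has gradient of norm at most $C/p_h$ and Hessian of norm at most $C/p_h^2$. At height $0$ its gradient lies in $CS_0$.

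Let $v$ have height $h+1$. Substituting \eqref{eq:W} into \eqref{eq:Gamma} gives
\begin{equation}\label{eq:rec}
\Gamma_v=J_v+\mu'\Gamma_{v'}+\mu''\Gamma_{v''},\qquad \mu'=1-\chi_{v'},\quad \mu''=\chi_{v'}(1-\chi_{v''}).
\end{equation}
The weights are nonnegative, satisfy $\mu'+\mu''\le1$, and depend only on registers of height $h$. The functions $\Gamma_{v'},\Gamma_{v''}$ depend only on registers of smaller height. The term $J_v$ is a polynomial of bounded degree, with coefficients $O(2^h)$, in the cutoffs of the children and grandchildren of $v$. Since $p_{h-1}\ge p_h/2$ for $h\ge1$, we have $\|\nabla J_v\|\le C2^h/p_h$ and $\|\nabla^2J_v\|\le C2^h/p_h^2$.

(a) A register of height $j$ enters $J_v,\mu',\mu''$ only when $v$ has height $j+1$ or $j+2$. Each of these two levels adds at most $C2^j/p_j=C(j+1)^2$ to the bound on its partial gradient. Higher levels add nothing, because $\mu'+\mu''\le1$. For $y_0$, use the same argument with the gauge of $S_0$ in place of the norm. We used only the ranges of the cutoffs and the bounds on their derivatives, and these also hold for the zero function.

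(b) Let $s_h$ be the supremum of the Hessian norms of the $\Gamma_v$ at height $h$. By the proof of (a), their gradients have norm at most $C(h+1)^{5/2}$. The product rule in \eqref{eq:rec} gives
\[
s_{h+1}\le s_h+C\frac{2^h}{p_h^2}+C\frac{(h+1)^{5/2}}{p_h}\le s_h+C(h+1)^52^{-h}.
\]
The increments are summable. Also $\nabla\Omega^\circ$ is $\frac94$-Lipschitz, since $p_h\ge4/9$.

(c) Let $\delta_v$ be the change in $\Gamma_v$. At height $2$, both $|\delta_v|$ and $\|\nabla\delta_v\|$ are at most $C$. At height $h+1\ge3$, the terms $J_v,\mu',\mu''$ involve no leaves, so $\delta_v=\mu'\delta_{v'}+\mu''\delta_{v''}$. Thus the bound on $|\delta_v|$ does not grow, and the bound on $\|\nabla\delta_v\|$ grows by at most $C/p_h$. These increments are summable.
\end{proof}

\begin{lemma}[No spurious stationary points]\label{lem:stat}
Let $c_0=\alpha/64$. If $\|\nabla F^\circ(w)\|<c_0$, then $w$ matches both children of the root.
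\end{lemma}
\begin{proof}
Call a node \emph{open} if $a_v>\alpha$. Suppose that a child of the root is open. Start at the first open child of the root. While the current node has $a_v>2\alpha$ and has an open child, move to its first open child. The walk ends at an open node $v$, of height $h$ say. Either $a_v\le2\alpha$, so $\bar\chi_v=1$, or $v$ has no open child, so $E_v=1$. In both cases $Q_v=1$.

Vary the register $y_v$ and keep the other registers fixed. Then $W_v$ depends on $y_v$ only through $a_v$, and at $w$,
\begin{equation}\label{eq:slope}
\frac{\partial W_v}{\partial a_v}
=\chi'(a_v)(V_h-\Gamma_v)+p_h\psi'(a_v)Q_v+\tfrac12p_h\psi_v(1-E_v)\chi'(a_v/2)\le p_h\psi'(a_v).
\end{equation}

Let $x$ be the parent of $v$. The sibling of $v$, if there is one, uses a different register, so its reward is constant. If $v$ is the second child, then $\chi_{x'}=1$. Hence $\Gamma_x-W_v$ is a nonincreasing function of $a_v$. If $x$ is not the root, then $\chi_x=0$, and $E_x$ is nonincreasing in $a_v$. So $W_x-W_v$ is also a nonincreasing function of $a_v$.

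Now let $x$ be a higher ancestor. If the walk went from $x$ to $x'$, then $\chi_{x'}=0$ and $\Gamma_x=W_{x'}$. If it went to $x''$, then $\chi_{x'}=\bar\chi_{x'}=1$. In that case $W_{x'}$ depends only on the register of $x'$, and $\Gamma_x=W_{x''}+\text{const}$. If $x$ is not the root, then $\chi_x=0$ and $\psi_xQ_x$ is constant, so $W_x=\Gamma_x+\text{const}$.

It follows that $\Gamma_{\rm root}-W_v$ is a nonincreasing function of $a_v$. Write $y=y_v/p_h$ and $u=u_v$. By \eqref{eq:slope},
\[
\nabla_{y_v}F^\circ(w)=\theta\nabla a_u(y)+\nabla\omega(y)\qquad\text{for some }\theta\ge-\psi'(a_v)\ge0 .
\]
Both $a_u$ and $\omega$ are convex and vanish at $u$. Therefore
\[
\la\nabla_{y_v}F^\circ(w),y-u\ra\ge\theta a_v+\omega(y).
\]
If $\|y\|\le3$, then $\|y-u\|\le4$, $a_v\le8$ and $\theta\ge1/16$, so the gradient has norm at least $\alpha/64$. If $\|y\|>3$, its norm is at least $(\|y\|-\frac32)/(\|y\|+1)\ge3/8$.
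\end{proof}

\begin{lemma}[Information needed]\label{lem:info}
Let $C_1$ be large enough. Suppose that an algorithm makes $T$ adaptive queries to $\nabla f^\circ$ with noise $\mathcal N(0,\beta^{-1}I)$, where $T\beta\le2^Hm/C_1$. Then $\|\nabla F^\circ(\hat w)\|\ge c_0$ with probability at least $1/2$ over the secrets and the run.
\end{lemma}
\begin{proof}
Put $\beta_0=c_18^{-H}$, where $c_1$ is a small universal constant chosen before $C_1$. We may assume $\beta\le\beta_0$. Indeed, one query of precision $\beta$ is simulated by averaging $r$ queries of precision $\beta/r$, and this preserves $T\beta$. Let $q=\lceil\beta_0/\beta\rceil$, and append $q$ queries at $\hat w$. The new number $T'$ of queries satisfies
\begin{equation}\label{eq:budget}
T'\beta\le T\beta+1\le\frac{2^{H+1}m}{C_1},\qquad \frac{T'}q\le\frac{T'\beta}{\beta_0}\le2^{\ell/2}.
\end{equation}
Call a node \emph{found} if at least $q$ queries match it.

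\emph{Step 1: a found node has found children.} Fix a node $v$ of height between $1$ and $H$, and a child $x$ of $v$. Let $f^v$ be $f^\circ$ with the three cutoffs of $v$ replaced by $0$. This function does not depend on $u_v$. If $w$ matches neither $v$ nor $x$, then $\chi_v=\bar\chi_v=E_v=Q_v=0$ near $w$, so $\nabla f^\circ(w)=\nabla f^v(w)$. At all other points the two gradients differ by at most $CH^{5/2}$, by Lemma~\ref{lem:reg}(a).

Condition on the secrets. Stop the run just before it answers the $2q$-th query that matches $v$ or $x$, if there is one. By \eqref{eq:KL}, the stopped transcripts for $f^\circ$ and $f^v$ have KL divergence at most $Cq\beta H^5\le C\beta_0H^5$. If $v$ is found and $x$ is not, then the stopped transcript already contains $q$ queries that match $v$.

In the unstopped run on $f^v$, the queries are independent of $u_v$. By Lemma~\ref{lem:block}, each of them matches $v$ with probability at most $2^{-\ell}$. Markov's inequality, Pinsker's inequality and \eqref{eq:budget} now give
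\[
\mathbb P(v\text{ is found and }x\text{ is not})\le2^{-\ell/2}+C\sqrt{c_1}\,8^{-H/2}H^{5/2}.
\]
There are fewer than $2^{H+2}$ pairs $(v,x)$. For small $c_1$ and large $C_1$, these probabilities sum to at most $1/4$.

\emph{Step 2: the leaves cannot all be found.} Suppose that $\|\nabla F^\circ(\hat w)\|<c_0$ with probability more than $1/2$. On that event both children of the root are found, by Lemma~\ref{lem:stat} and the appended queries. By Step 1, all leaves are found with probability at least $1/4$.

Let $Z$ consist of the transcript and the non-leaf secrets. Let $\mathcal L$ be the set of $u\in U_0$ matched by the $y_0$-register of at least $q$ queries. It is determined by $Z$, and $|\mathcal L|\le T'/q\le2^{\ell/2}$ by Lemma~\ref{lem:block}. For each leaf $v$, the event $u_v\in\mathcal L$ has probability at least $1/4$. If $u_v$ and $Z$ were independent, its probability would be at most $2^{\ell/2}/|U_0|\le e^{-m/4}$. Data processing for this event gives
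\[
I(u_v;Z)\ge m/16-\log2\ge m/32 .
\]
The leaf secrets are independent, so their joint mutual information with $Z$ is at least $2^Hm/32$.

On the other hand, condition on the non-leaf secrets, and compare with a run in which the leaf secrets take fixed values. By \eqref{eq:KL} and Lemma~\ref{lem:reg}(c), the same mutual information is at most $CT'\beta\le C2^{H+1}m/C_1$. For large $C_1$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
By Lemma~\ref{lem:reg} and the choice of $S_0$ and $X$, there is a universal $C'\ge1$ such that $\nabla f^\circ\in(C'/t)K$ and both $\nabla f^\circ$ and $\nabla F^\circ$ are $C'$-Lipschitz. For every $i$ set
\[
f_i(w)=\frac{t^2}{C'L}f^\circ\Big(\frac{Lw}t\Big),\qquad \Omega(w)=\frac{t^2}{C'L}\Omega^\circ\Big(\frac{Lw}t\Big).
\]
Then \eqref{eq:K} holds, each $f_i$ is $G$-Lipschitz, and $\nabla f_i$ and $\nabla F$ are $L$-Lipschitz. The initial gap is at most $2^{H+2}t^2/L\le\Delta$.

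Every batch has the same gradient. After rescaling, an algorithm in Definition~\ref{def:alg} queries $\nabla f^\circ$ with total precision $T\beta=t^2/(C'\kappa)^2\le2^Hm/C_1$. By Lemma~\ref{lem:info}, some value of the secrets gives
\[
\EE\|\nabla F(\hat w)\|^2\ge\tfrac12(c_0t/C')^2\ge t^2/C_1 .
\]
If $tB\subset K$, then $S_0$ is the unit ball of $X^\perp$. So $\nabla\Omega^\circ$ obeys the bounds of Lemma~\ref{lem:reg}(a) as well. After enlarging $C'$, we can include the regularizer in each $f_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncvx}]
\emph{Upper bound.} Let $e^k$ be the denoising error in step $k$ of Algorithm~\ref{alg:plug}. Smoothness gives
\[
F(w^{k+1})\le F(w^k)-\frac{\|\nabla F(w^k)\|^2}{2L}+\frac{\|e^k\|^2}{2L}.
\]
Sum over $k$, take expectations, and take the infimum over $\mathcal D$. This gives $\En(K)\le2L\Delta/N+R_K(\kappa\sqrt N)$ for every $N$.

\emph{Entropy.} Let $N=\lceil2L\Delta/\Phi\rceil\le3L\Delta/\Phi$. The definition of $\Phi$ gives $R_K(\kappa\sqrt N)\ge\Phi/2$. Put $t_0^2=\Phi/(4C_0)$. By Lemma~\ref{lem:entropy}(a), for all $t\le t_0$,
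\[
m(t)\ge m(t_0)>\frac{t_0^2}{\kappa^2N}\ge\frac{m_*}{12C_0}=:m .
\]
Set $C_2=16C_1$. The constant $C_3$ is chosen last.

\emph{Width.} We claim that $b:=b_{j_*}(K)$ satisfies $b^2\ge c\,\Phi/\Lambda^2$. Suppose that $K\cap t_0B$ lies within $t_0/16$ of a subspace of dimension at most $2j_*$. Projecting a $(t_0/4)$-separated set onto this subspace gives a $(t_0/8)$-separated set. Then $m(t_0)\le2j_*\log17$, which is false for large $C_3$.

We can therefore choose $2j_*$ vectors in $K\cap t_0B$, each at distance more than $t_0/16$ from the span of the earlier ones. Let $M$ be the matrix with these columns, and let $s_1\ge\dots\ge s_{2j_*}$ be the singular values of $M/t_0$. Then $\prod_is_i\ge16^{-2j_*}$ and $\sum_is_i^2\le2j_*$. The second inequality gives $\prod_{i\le j_*}s_i\le2^{j_*/2}$, so the first gives $s_{j_*}\ge1/400$. The set $K$ contains the image of the $\ell_1$-ball under $M$. Hence $b\ge t_0/(400\sqrt{2j_*})$, which proves the claim.

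\emph{Parameters.} For a small universal $c_2$, let
\[
t^2=c_2\min\{\Phi,\ b^2/\Lambda^5\},\qquad H=\lfloor\log_2(L\Delta/t^2)\rfloor-2 .
\]
Then $t\le t_0$, $H\ge1$, and $t^2\ge c\,\Phi/\Lambda^7$ by the claim. Both $m_*$ and $L\Delta/\Phi$ are at least $1$, and their product is $\Phi/\kappa^2\le e^\Lambda$. So a large $C_3$ forces $\Lambda$ to be large, and then $L\Delta/t^2\le4^\Lambda$. Consequently $H\le2\Lambda$, $\log m\le\Lambda$, $\ell\le4C_1\Lambda$ and $2H\ell\le j_*$.

We check \eqref{eq:cond}. The first condition holds for large $C_3$. The second holds because $t^2H^5\le32c_2b^2$. The third holds by the choice of $H$. For the fourth,
\[
2^Hm\ge\frac{L\Delta}{8t^2}\cdot\frac{m_*}{12C_0}=\frac{\Phi^2}{96C_0\kappa^2t^2}\ge\frac{t^2}{96C_0c_2^2\kappa^2}\ge\frac{C_1t^2}{\kappa^2}.
\]
Proposition~\ref{prop:hard} gives $\En(K)\ge t^2/C_1$, which proves both lower bounds.
\end{proof}

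\subsection{Adaptation}
If $K$ contains the box $\{x:|x_i|\le\tau_i\text{ for all }i\}$, then
\begin{equation}\label{eq:box}
R_K(s)\ge c\sum_i\min(\tau_i^2,s^2).
\end{equation}
This standard bound \cite{DLM90} follows from the prior with independent coordinates $\pm\min(\tau_i,s)$.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
There are at most $T^2$ windows of consecutive queries. By a union bound, with probability at least $1-\zeta$, the average noise over every window of length $j$ has all coordinates at most $\lambda\nu/\sqrt j$ in size. We work on this event.

Let $g$ be the true gradient at the current point. Each retained coordinate satisfies $|\hat g_i-g_i|\le|\hat g_i|/2$, so $\la g,\hat g\ra\ge\|\hat g\|^2/2$. A move after $j$ queries thus lowers $F$ by at least $\|\hat g\|^2/(8L)>2\Delta j/T$. Hence all the moves together use fewer than $T/2$ queries. The rule therefore ends at a point where no test caused a move.

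At that point fix $j$ and put $N=T/j$, so $\nu^2/j=\kappa^2N$. The retained coordinates contribute at most $\frac94\|\hat g\|^2\le36L\Delta/N$ to $\|g\|^2$. Every other coordinate has $g_i^2\le9\lambda^2\kappa^2N$. This proves the displayed bound.

If $K$ is invariant under sign changes, it contains the box with $\tau_i=|g_i|$. Given any integer $N\ge1$, use the displayed bound at the smaller of $T$ and the power of two in $(N,2N]$. Then apply \eqref{eq:box} and take the infimum over $N$.
\end{proof}

\section{Calculations for Laplacian Smoothing}
\begin{proof}[Proof of Proposition~\ref{prop:LS}]
Write $\sigma=d^2/r^2$ and $A=A_\sigma$. The eigenvalue of $D_+^\top D_+$ at frequency $j$, for $|j|\le d/2$, is $4\sin^2(\pi j/d)$. It lies between $16j^2/d^2$ and $4\pi^2j^2/d^2$. Therefore, for $g\in K_{\rm Sob}$,
\begin{equation}\label{eq:LSbounds}
\operatorname{Tr}A^{-2}\le\operatorname{Tr}A^{-1}\le1+r,\qquad
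\|(I-A^{-1})g\|^2\le\|g\|^2-\|g\|_{A^{-1}}^2\le\sigma\|D_+g\|^2\le r^{-2}.
\end{equation}

\emph{Convex upper bound.} Run \eqref{eq:LS} from $0$, and let $\hat w$ be the average query. Let $u=A^{-1}w^*$. Then $\|u\|_A\le1$, and $F(u)-F(w^*)\le\la\nabla F(u),u-w^*\ra\le1/r$ by \eqref{eq:LSbounds}. Expanding $\|w^{k+1}-u\|_A^2$ and summing over $k$ gives
\[
\EE F(\hat w)-F(u)\le\frac1{2\eta T}+\frac\eta2\big(1+\kappa^2T(1+r)\big).
\]
For $T\ge\kappa^{-2}$ and the best $\eta$, this is at most $\kappa\sqrt{2+r}$. Take $r=\kappa^{-2/3}$.

\emph{Nonconvex upper bound.} With $\eta=1$, smoothness gives
\[
\EE F(w^{k+1})\le\EE F(w^k)-\tfrac12\EE\|\nabla F(w^k)\|_{A^{-1}}^2+\tfrac12\kappa^2T(1+r).
\]
By \eqref{eq:LSbounds}, a uniformly random query $\hat w$ satisfies
\[
\EE\|\nabla F(\hat w)\|^2\le2/T+\kappa^2T(1+r)+r^{-2}.
\]
Take $r=\kappa^{-2/5}$ and $T=\lceil\kappa^{-4/5}\rceil$. For general $\Omega$, Algorithm~\ref{alg:plug} with $\mathcal D=A^{-1}$ obeys the same bound.

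\emph{Lower bounds.} Let $Y_j$ be the span of the $j$ real Fourier modes of lowest frequency. Then $K_{\rm Sob}$ contains the ball of radius $1/(4j)$ in $Y_j$. For $j=\lceil\kappa^{-2/3}\rceil$, this ball contains a $j$-dimensional cube of side at least $c\kappa$. So $R_{K_{\rm Sob}}(\kappa)\ge c\kappa^{4/3}$ by \eqref{eq:box}, and Theorem~\ref{thm:cvx} gives the convex lower bound.

For the nonconvex bound, let $m=\lceil\kappa^{-2/5}\rceil$, $t=c_3\kappa^{2/5}$ and $H=\lfloor\log_2t^{-2}\rfloor-2$, with $c_3$ small. We apply Proposition~\ref{prop:hard} in the space $Y_m$ to the set $K_{\rm Sob}\cap Y_m$. This set contains the ball of radius $t$ in $Y_m$. So $m(t)\ge m$, and we may take $\Omega=0$.

Both $H$ and $\ell$ are $O(\log(1/\kappa))$, and $b_{2H\ell}\ge1/(8H\ell)$. Hence the first two conditions of \eqref{eq:cond} hold for small $\kappa$. The third holds by the choice of $H$. The fourth holds for small $c_3$, because $2^Hm\ge\kappa^{-6/5}/(8c_3^2)$ and $t^2/\kappa^2=c_3^2\kappa^{-6/5}$.

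Finally, compose the hard losses with the orthogonal projection onto $Y_m$. The other coordinates of each observation are pure noise, so the lower bound $t^2/C_1\asymp\kappa^{4/5}$ holds in $\RR^d$.
\end{proof}

\end{document}
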